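# Minimax Rates for Multifidelity Proper Orthogonal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithm, how accurately the proper orthogonal decomposition (POD) of an expensive model can be computed from $m_0$ high-fidelity and $m_1$ low-fidelity snapshots. The multifidelity POD (MFPOD) of Aretz and Willcox estimates the second-moment operator with mean squared error $\gamma/m_0$. This bounds the excess projection error of its $r$-dimensional space by $O(\sqrt{r/m_0})$. Under the same moment assumption and at the same sampling cost, we construct an unbiased estimator that incurs Monte Carlo rates in $m_0$ only for the part of the high-fidelity model that is not a bounded linear image of the low-fidelity model. The linear map is unknown. The part it explains contributes $o(1/m_0)$ to the mean squared error and $O(r\log(m_0)/m_0)$ to the excess projection error, without any assumption on spectral gaps or decay rates. Lower bounds for all randomized adaptive methods match both results. The estimator calls the high-fidelity model in two rounds, and this is necessary: with one round, the worst-case excess is at least of order $(r/m_0)^{3/4}$.

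## 1 Introduction

We present a multifidelity method for POD whose accuracy is optimal in the numbers of snapshots. POD seeks the $r$-dimensional space with the smallest mean squared projection error for the states of a parameterized model. This is the dominant eigenspace of the second-moment operator, and estimating it is costly when each snapshot requires a high-fidelity solve. Aretz and Willcox [1] lower the cost by using cheaper models as control variates. Their main theorem gives the mean squared error (MSE) $\gamma/m_0$ in the Hilbert–Schmidt norm, from which they derive errors of order $\sqrt{r/m_0}$ for the eigenvalues and the reduced space.

MFPOD builds on multifidelity Monte Carlo [18]. For second-moment matrices, Lam et al. [13] prove operator-norm bounds of order $m_0^{-1/2}$ for bounded models, and Maurais et al. [14] give positive definite estimators. Matrix-valued weights can exploit linear relations between models, but they rely on covariances that are hard to estimate from few high-fidelity samples [9]. In randomized linear algebra, $O(r\log r/\epsilon^2)$ sampled columns of a matrix determine a $(1+\epsilon)$-optimal space [8]. Such a space already lies in the span of $O(r/\epsilon)$ columns [6], but that method reads the whole matrix. Sampling costs proportional to $r/\epsilon$ are known for positive semidefinite matrices with access to single entries [3], which snapshots do not provide.

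Our approach uses the description of a high-fidelity model as a linear image of a low-fidelity model plus a residual, due to Hampton et al. [11]. We learn the linear map by least squares on points chosen with the barrier method of [4], in the spirit of [7, 10]. We then learn an importance sampling density, as in [5], here by matrix multiplicative weights [2]. The analysis follows Reiß and Wahl [19] in treating eigenvalues near the cut-off separately from the others.

Our contribution has three parts. Theorem 1 improves the main theorem of [1] by removing the linearly explained model discrepancy from the $1/m_0$ term. Theorem 2 shows that, for this discrepancy, the reduced space converges faster by a further factor of nearly $m_0^{-1/2}$ than the gap-free argument of [1] would give. It also replaces the total energy by the discarded energy. Theorem 3 shows that both results are optimal, the second up to a logarithm, and that the second requires adaptivity.

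Section 2 fixes the setting and Section 3 describes the algorithm. Section 4 states the results, Section 5 gives two examples, and Section 6 concludes. All proofs are in Appendix A.

## 2 Multifidelity Proper Orthogonal Decomposition

This section recalls the result of [1] and introduces the quantities that govern our bounds.

### 2.1 POD and MFPOD

Let $\theta\sim\mu$ be a parameter in $\mathbb R^d$. The high-fidelity model $u_0$ and the low-fidelity models $u_1,\dots,u_L$ map $\theta$ into a real separable Hilbert space $H$ with norm $|\cdot|$. As in [1], we assume only that $\|u_\ell\|_4:=(\mathbb E|u_\ell|^4)^{1/4}<\infty$.

We write $(a\otimes b)v=(b,v)a$. The operator, Hilbert–Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$. For a measure $\omega$, let $\omega(h)=\int h\,d\omega$ and $\|h\|_\omega^2=\omega(|h|^2)$. The letter $K$ and the symbols $\lesssim$, $\asymp$ refer to universal constants.

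Let $X_\ell=u_\ell\otimes u_\ell$, $\mathbb V[Y]=\mathbb E\|Y-\mathbb EY\|_{\rm HS}^2$ and $v_0=\mathbb V[X_0]$. The operator $\mathcal C=\mathbb EX_0$ has eigenpairs $(\lambda_j^*,v_j^*)$ in decreasing order. Among spaces of dimension $r<\dim H$, the projection error $\mathcal J(V)=\mathbb E|u_0-\Pi_Vu_0|^2$ has minimum $\mathcal J_r^*=\sum_{j>r}\lambda_j^*$.

Let $\theta_1,\theta_2,\dots$ be i.i.d. with law $\mu$. For $m_0<\dots<m_L$, let $\nu_\ell$ be the empirical measure of the first $m_\ell$ samples. The MFPOD operator is
$$\mathcal C_{\rm mf}=\nu_0(X_0)+\sum_{\ell=1}^L\alpha_\ell(\nu_\ell-\nu_{\ell-1})(X_\ell).$$
Theorem 1 of [1], with the constant computed in its proof, states that
$$\mathbb E\|\mathcal C_{\rm mf}-\mathcal C\|_{\rm HS}^2=\frac{\gamma}{m_0}=\frac{v_0}{m_L}+\sum_{\ell=1}^L\Big(\frac1{m_{\ell-1}}-\frac1{m_\ell}\Big)\mathbb V[X_0-\alpha_\ell X_\ell].\tag{1}$$
Only the term $\ell=1$ involves $m_0$. Let $\gamma'/m_0$ denote the right-hand side without that term, so that $\gamma'/m_0=v_0/m_1$ when $L=1$.

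For the dominant $r$-dimensional eigenspace $V$ of $\mathcal C_{\rm mf}$, the proof of [1, Proposition 1] gives
$$(\lambda_r^*-\lambda_{r+1}^*)\sum_{j\le r}|v_j^*-\Pi_Vv_j^*|^2\le\mathcal J(V)-\mathcal J_r^*\le2\sqrt r\,\|\mathcal C_{\rm mf}-\mathcal C\|_{\rm HS}.\tag{2}$$
The same holds for any self-adjoint estimator of finite rank. We call the middle term the *excess*.

### 2.2 The linear part of the model discrepancy

Our method allows $u_1$ to take values in any separable Hilbert space $H_1$. Let $\tau_j$ be the sum of the eigenvalues of $\mathbb EX_1$ beyond the first $j$. Then $\tau_j\to0$.

Let $T_0:H_1\to H$ be a bounded linear map that serves as a first guess, for instance zero or a prolongation. For $R\ge0$ and a linear map $T$ with $\|T-T_0\|\le R$, define
$$\delta=\|u_0-Tu_1\|_4,\quad\rho=\|T_0\|+R,\quad M=\delta+\rho\|u_1\|_4,\quad M_r=\delta+\rho\sqrt{\tau_r}.$$
Here $M^2$ bounds the total energy, and $M_r^2$ bounds the discarded energy $\mathcal J_r^*$. Neither $T$ nor $\delta$ is known to the algorithm.

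For $\alpha_1\ge0$, the choice $T=T_0=\sqrt{\alpha_1}I$, $R=0$ gives $\mathbb V[X_0-\alpha_1X_1]\le4M^2\delta^2$ in (1). A general $T$ can make $\delta$ much smaller.

### 2.3 Regression on the low-fidelity snapshots

We call $\nu:=\nu_1$ the *pool*. Let $\hat\tau_j$ be the eigenvalue tails of $\nu(X_1)$. Assume $m_0\ge60$ and set
$$n=\lfloor m_0/5\rfloor,\qquad k=\lfloor m_0/60\rfloor.$$

**Lemma 1.** *From the values of $u_1$ on the pool, one can draw a probability measure $\nu'$ with at most $3n$ atoms and $\mathbb E[\nu'\mid\nu]=\nu$, for which the following always holds. With $\lambda=\hat\tau_k/k$, define the ridge regression*
$$(\mathcal Qh)(\theta)=\nu'(h\otimes u_1)\big(\nu'(X_1)+\tfrac\lambda4I\big)^{-1}u_1(\theta),$$
*where the inverse is taken on the range of $\nu(X_1)$, and let $w=u_1-\mathcal Qu_1$. Then, for every Hilbert-valued $h$,*
$$\nu(w\otimes w)\preceq\lambda I,\qquad\|w\|_\nu^2\le4\hat\tau_k,\qquad\|\mathcal Qh\|_\nu\le2\|h\|_{\nu'}.\tag{3}$$

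## 3 Two-round MFPOD

We first describe the method for two models, and then discuss its cost and the case $L>1$.

### 3.1 Algorithm

For a function $h$ on the pool, let $\pi[h]=|h|^2/\|h\|_\nu^2$, with $\pi[0]=1$. This is a probability density with respect to $\nu$. A function $q$ on the pool has a POD expansion $q=\sum_js_j\psi_jv_j$ with $s_1\ge s_2\ge\dots>0$, orthonormal modes $v_j$, and orthonormal $\psi_j\in L^2(\nu)$. We put $\psi_q=(\psi_j)_{j\le r}$ and $q^\perp=\sum_{j>r}s_j\psi_jv_j$. Ties are resolved by fixed measurable rules, and $0/0:=0$.

**Algorithm 1.** *Input:* $m_0$, $m_1$, $r$, $T_0$, $R$.

*Step 1: low-fidelity snapshots.* Evaluate $u_1$ on the pool. Draw $\nu'$ and form $\mathcal Q$ and $w$. Draw pilot points $\theta'_1,\dots,\theta'_n$ i.i.d. from $\pi[w]\,d\nu$.

*Step 2: first round.* Evaluate $u_0$ at the atoms of $\nu'$ and at the pilot points. On the pool, form
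$$g=T_0u_1+\mathcal Q(u_0-T_0u_1).$$

*Step 3: sampling density.*

1. Let $p_0$ be the average of $\pi[h]$ over the eight functions
$$h=1,\ w,\ u_1,\ g,\ \psi_{u_1},\ \psi_g,\ u_1^\perp,\ g^\perp.\tag{4}$$
2. Let $\beta^2$ be the $(r+1)$-th eigenvalue of $\nu(g\otimes g)$. Let $S_-$ and $S_+$ be its spectral projectors for $[0,\beta^2/4)$ and $(9\beta^2,\infty)$, and let $S=I-S_-$.
3. Let $a=(I-S_+)g$. Let $a'$ be the component of $a$ in the span of the first $2n$ modes of $g$, and let $c=2\max|a|^2/p_0$.
4. Let $\zeta=\min\{|S(u_0-g)|^2,R^2|w|^2\}$ and $\vartheta=\zeta/(R^2|w|^2)$. Both are known at the pilot points.
5. For $t=1,\dots,n$, with operators acting on the span in item 3, set
$$W_t=\frac{\exp\sum_{i<t}A_i}{\operatorname{tr}\exp\sum_{i<t}A_i},\qquad p_t=\frac{p_0+\pi[W_t^{1/2}a']}2,\qquad A_t=\frac{\vartheta\,a'\otimes a'}{c\,p_t}(\theta'_t).$$
6. Let $p=\frac1n\sum_{t=1}^np_t$. If $a'=0$, skip item 5 and take $p=p_0$.

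*Step 4: second round.* Draw $\theta''_1,\dots,\theta''_n$ i.i.d. from $p\,d\nu$ and evaluate $u_0$ there. Return
$$\widehat{\mathcal C}=\nu(g\otimes g)+\frac1n\sum_{t=1}^n\frac{u_0\otimes u_0-g\otimes g}{p}(\theta''_t)\tag{5}$$
with its $r$ largest eigenvalues $\hat\lambda_j$ and a corresponding $r$-dimensional eigenspace $\widehat V$.

Step 3 directs the second round toward parameters at which the regression residual couples modes that compete for a place among the first $r$.

### 3.2 Computational cost

The algorithm evaluates $u_1$ exactly $m_1$ times and $u_0$ at most $5n\le m_0$ times. Its sampling cost is therefore at most that of MFPOD. The solves within a round can run in parallel. All other work uses only stored snapshots.

### 3.3 Multiple low-fidelity models

For $L>1$ we add the remaining MFPOD corrections $\sum_{\ell\ge2}\alpha_\ell(\nu_\ell-\nu_{\ell-1})(X_\ell)$ to (5). Several low-fidelity models can also be concatenated into one function $u_1$, since $H_1$ is arbitrary.

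## 4 Analysis

We bound the error of the operator, then that of the reduced space, and finally show that the bounds cannot be improved.

**Theorem 1.** *Let $L\ge1$ and $m_0\ge60$. Then $\mathbb E\widehat{\mathcal C}=\mathcal C$. For all $T$ and $R$ with $\|T-T_0\|\le R$, whatever radius was given to the algorithm,*
$$\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_{\rm HS}^2\le\frac{\gamma'}{m_0}+\frac{KM^2}{m_0}\Big(\delta^2+R^2\tau_k+\frac{R^2\|u_1\|_4^2}{m_1}\Big).\tag{6}$$
*If $\inf_T\|u_0-Tu_1\|_4=0$, where $T$ ranges over all bounded linear maps, and the ratios $m_\ell/m_0$ are fixed, then*
$$m_0\,\mathbb E\|\widehat{\mathcal C}-\mathcal C\|_{\rm HS}^2\to\gamma'\le\gamma\qquad\text{as }m_0\to\infty.$$

*Proof.* See Appendix A.2.

Thus the raw discrepancy in (1) is replaced by the residual after the best linear correction, plus a tail that vanishes as $m_0$ grows.

**Remark 1.** The condition on the infimum can be met for every model without further solves. Append to $u_1$ the vector $(2^{-j}1_{B_j}(\theta))_{j\ge1}$, where $B_j$ enumerates the rational boxes. Combinations of these indicators with coefficients in $H$ are dense in $L^4(\mu;H)$. So $\gamma$ can always be lowered to $\gamma'$ asymptotically. This is a qualitative effect of learned control variates (compare [17]). The quantitative statement is (6).

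Inserting (6) into (2) improves the bounds of [1, Proposition 1] in the same way. For $\delta=0$, however, this still leaves an excess of order $MR\sqrt{r\tau_k/m_0}$. Our main result shows that the reduced space is much more accurate.

**Theorem 2.** *Let $L=1$, $2r\le k$ and $\eta:=r\log(m_0)/m_0\le1$. Let $\|T-T_0\|\le R$, where $T_0$ and $R$ are the inputs of Algorithm 1, and set*
$$\mathcal B=M_r\big(\sqrt\eta\,\delta+\eta\,R\sqrt{\tau_k}\big).$$
*Then*
$$\mathbb E\,\mathcal J(\widehat V)-\mathcal J_r^*\le\sqrt{\frac{2rv_0}{m_1}}+K\mathcal B,\tag{7}$$
$$\mathbb E\Big|\sum_{j\le r}(\hat\lambda_j-\lambda_j^*)\Big|\le\sqrt{\frac{rv_0}{m_1}}+K\mathcal B+KM\Big(\frac\delta{\sqrt{m_0}}+\frac{R\sqrt{r\tau_k}}{m_0}\Big).\tag{8}$$

*Proof.* See Appendices A.3 and A.4.

The first term of (7) is reduced by cheap samples alone. The second involves neither the total energy nor a spectral gap. For $\delta=0$ it is of order $r\log(m_0)/m_0$ or smaller, however slowly $\tau_k$ decays. When there is a gap, (2) converts (7) into a bound on the principal angles.

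For the lower bounds, let $\mu$ be uniform on $[0,1)$ and $H=H_1=\ell^2$. Given $0\le\bar\delta\le1$ and $0\le\bar t\le\bar s\le1$, let $\mathcal M$ be the set of pairs $(u_0,u_1)$ with
$$\|u_1\|_4\le1,\qquad\tau_r\le\bar s^2,\qquad\tau_k\le\bar t^2,\qquad\|u_0-Tu_1\|_4\le\bar\delta\ \text{ for some }\|T\|\le1.$$
A *method* is any randomized procedure that evaluates $u_\ell$ at no more than $m_\ell$ adaptively chosen points. It has *one round* if its high-fidelity points depend only on its random numbers and on values of $u_1$ obtained before any high-fidelity evaluation.

**Theorem 3.** *Let $2r\le k$. Every method with outputs $\widetilde{\mathcal C}$ and $\widetilde V$, $\dim\widetilde V=r$, satisfies*
$$\sup_{\mathcal M}\mathbb E\|\widetilde{\mathcal C}-\mathcal C\|_{\rm HS}^2\gtrsim\frac1{m_1}+\frac{\bar\delta^2+\bar t^2}{m_0},\tag{9}$$
$$\sup_{\mathcal M}\big(\mathbb E\mathcal J(\widetilde V)-\mathcal J_r^*\big)\gtrsim\sqrt{\frac r{m_1}}+(\bar\delta+\bar s)\Big(\sqrt{\frac r{m_0}}\,\bar\delta+\frac r{m_0}\,\bar t\Big).\tag{10}$$
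*Every one-round method also satisfies*
$$\sup_{\mathcal M}\big(\mathbb E\mathcal J(\widetilde V)-\mathcal J_r^*\big)\gtrsim\bar s\,\bar t\,\Big(\frac r{m_0}\Big)^{3/4}.\tag{11}$$

*Proof.* See Appendix A.5.

On $\mathcal M$, with $T_0=0$ and $R=1$, we have $v_0\le16$, $M\le2$ and $M_r\le\bar\delta+\bar s$. Hence (6) matches (9) up to a constant, and (7) matches (10) term by term up to the logarithm in $\eta$. For $\bar\delta=0$ and a large pool, (11) shows that no one-round design reaches this accuracy, however it selects and weights its snapshots.

## 5 Examples

### 5.1 Simplified physics with parameterized forcing

Let $\mathcal A_0u_0=b(\theta)$ and $\mathcal A_1u_1=b(\theta)$, where $\mathcal A_0,\mathcal A_1:H\to H'$ are isomorphisms. For instance, they may be diffusion operators with a rough and a constant coefficient. Then $T=\mathcal A_0^{-1}\mathcal A_1$ gives $\delta=0$, however inaccurate the simplified model is.

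Take $T_0=0$ and $R\ge\|T\|$, and put $\kappa=R\|T^{-1}\|$. Since $\tau_k\le\tau_r\le\|T^{-1}\|^2\mathcal J_r^*$, Theorem 2 gives
$$\mathbb E\,\mathcal J(\widehat V)\le\Big(1+K\kappa^2\,\frac{r\log m_0}{m_0}\Big)\mathcal J_r^*+\sqrt{\frac{2rv_0}{m_1}}.$$
Up to a logarithm, $\kappa^2r/\epsilon$ high-fidelity solves therefore suffice for the factor $1+\epsilon$. No regularity of $b$ in $\theta$ is needed.

### 5.2 A model on which the MFPOD rates are attained

Split $[0,1)$ into $N=2m_0$ equal cells. On cell $j\le r$, let $u_0=(N/r)^{1/4}e_j$ and $u_1=(N/r)^{1/4}e_j'$, where all $e_j,e_j'$ are orthonormal. Let both models vanish elsewhere. Then $\delta=\tau_r=0$, so $\mathcal B=0$.

For MFPOD, $\mathbb V[X_0-\alpha_1X_1]\ge v_0\ge1/2$, so its MSE is at least $1/(2m_0)$ for all $\alpha_1$ and $m_1$. Each $e_j$ is orthogonal to all MFPOD snapshots with probability at least $1/2$. Every subspace of their span thus has expected excess at least $\sqrt{r/(8m_0)}$.

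## 6 Conclusion

The part of the model discrepancy that a bounded linear map explains need not limit multifidelity POD to the Monte Carlo rate. Two rounds of high-fidelity solves give the minimax error for the second-moment operator and, up to a logarithm, for the reduced space.

We have not determined whether that logarithm is necessary, or whether (11) is sharp. Theorem 2 is proved for two models and takes the radius $R$ as an input. The constants are not optimized, and we make no claim that Algorithm 1 outperforms MFPOD at very small budgets.

## Appendix A. Proofs

### A.1 Proof of Lemma 1

Write $u=u_1$ and $\Sigma=\nu(u\otimes u)$, and work on the range of $\Sigma$. The case $\Sigma=0$ is trivial. Splitting the spectrum at index $k$ gives $\operatorname{tr}\Sigma(\Sigma+\lambda I)^{-1}\le2k$. Put $\phi=\Sigma^{-1/2}u$ and $B_0=\frac n4(I+\lambda\Sigma^{-1})$. Then $\operatorname{tr}B_0^{-1}\le8k/n\le2/3$.

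Suppose $B_t\succ0$ and $\operatorname{tr}B_t^{-1}\le2/3$. Then $B_t\succeq\frac32I$, so $N=(B_t-\frac12I)^{-1}$ is positive definite with $\operatorname{tr}N\le1$. Consider the polytope of probability measures on the pool that agree with $\nu$ on the two functions $(\phi,N\phi)$ and $(\phi,N^2\phi)$. Its vertices have at most three atoms, and $\nu$ is a convex combination of them. Draw a vertex $\omega_{t+1}$ with mean $\nu$, and set
$$B_{t+1}=N^{-1}+\omega_{t+1}(\phi\otimes\phi).$$

The matrix $Y=N^{1/2}\omega_{t+1}(\phi\otimes\phi)N^{1/2}\succeq0$ has trace at most one, so $(I+Y)^{-1}\preceq I-Y/2$. Hence
$$\operatorname{tr}B_{t+1}^{-1}\le\operatorname{tr}N-\tfrac12\operatorname{tr}N^2\le\operatorname{tr}B_t^{-1},$$
where the last step is convexity of $x\mapsto1/x$. So the construction continues.

Let $\nu'=\frac1n\sum_{t\le n}\omega_t$ and $\Sigma_\lambda=\nu'(u\otimes u)+\frac\lambda4I$. The inequality $B_n\succ0$ says $\Sigma\prec4\Sigma_\lambda$, and therefore $\Sigma+\lambda I\preceq8\Sigma_\lambda$. Since $w=\frac\lambda4\Sigma_\lambda^{-1}u$,
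$$\nu(w\otimes w)\preceq\tfrac{\lambda^2}4\Sigma_\lambda^{-1}\preceq\lambda I,\qquad\|w\|_\nu^2\le\tfrac\lambda4\operatorname{tr}\Sigma\Sigma_\lambda^{-1}\le4k\lambda.$$
Finally, $\|\mathcal Qh\|_\nu^2\le4\|\nu'(h\otimes\Sigma_\lambda^{-1/2}u)\|_{\rm HS}^2\le4\|h\|_{\nu'}^2$. The last step is Bessel's inequality, because $\Sigma_\lambda^{-1/2}u$ has second moment at most $I$ under $\nu'$. ∎

### A.2 Proof of Theorem 1

Write $f=u_0$, $u=u_1$, $e=f-Tu$ and $y=(T-T_0)w$. The map $\mathcal Q$ commutes with linear maps applied to function values, so
$$g=Tu-y+\mathcal Qe.$$
Define
$$\hat\delta=\nu(|e|^4)^{1/4}+\|\mathcal Qe\|_\nu,\qquad\hat t=R\sqrt{\hat\tau_k},\qquad\varepsilon=\hat t^2/k\asymp\hat t^2/n,$$
and let $\hat M=\hat\delta+\rho\|u\|_\nu$ and $\hat M_r=\hat\delta+\rho\sqrt{\hat\tau_r}$.

By (3), $\|\mathcal Qe\|_\nu^4\le16\nu'(|e|^4)$. Also, $\hat\tau_j$ is at most the pool error of projecting $u$ onto the first $j$ eigenvectors of $\mathbb EX_1$. Since the pool is i.i.d.,
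$$\mathbb E\hat\delta^4\lesssim\delta^4,\qquad\mathbb E\hat\tau_j\le\tau_j,\qquad\mathbb E\big[\|u\|_\nu^2\hat\tau_k\big]\le\|u\|_4^2\tau_k+\|u\|_4^4/m_1.\tag{12}$$
Because $p\ge p_0/2$, each function $h$ in (4) satisfies $|h|^2\le16\|h\|_\nu^2\,p$. With (3), this gives
$$|y|^2\le R^2|w|^2\lesssim\hat t^2p,\qquad\|y\|_\nu\le2\hat t,\qquad\nu(y\otimes y)\preceq\varepsilon I.\tag{13}$$

Let $\Delta(h)=\frac1n\sum_t(h/p)(\theta''_t)-\nu(h)$. Let $\mathbb E'$ be the expectation over the pilot and the second round, given $\theta_1,\dots,\theta_{m_L}$ and $\nu'$. For $h_1,h_2,b$ that are fixed under this conditioning,
$$|h_1|^2\le b^2p\quad\Longrightarrow\quad\mathbb E'\|\Delta(h_1\otimes h_2)\|_{\rm HS}^2\le b^2\|h_2\|_\nu^2/n.\tag{14}$$
The same bound holds with the inner product $(h_1,h_2)$ in place of $h_1\otimes h_2$.

Put $\mathcal E=\Delta(f\otimes f-g\otimes g)$. Then $\mathbb E'\mathcal E=0$, and $\widehat{\mathcal C}-\mathcal E$ is the MFPOD operator with $m_1$ high-fidelity samples and models $2,\dots,L$. Hence $\widehat{\mathcal C}$ is unbiased, and by (1) its MSE equals $\gamma'/m_0+\mathbb E\|\mathcal E\|_{\rm HS}^2$.

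The operator $f\otimes f-g\otimes g$ is the symmetric part of
$$e\otimes e+2\,Tu\otimes e+(Tu+g)\otimes(y-\mathcal Qe).\tag{15}$$
We have $p\ge1/16$ and $|Tu|^2+|g|^2\lesssim\hat M^2p$. Thus
$$\mathbb E'\|\mathcal E\|_{\rm HS}^2\lesssim\hat M^2(\hat\delta^2+\hat t^2)/n\lesssim\big(\hat M^2\hat\delta^2+\rho^2\|u\|_\nu^2\hat t^2\big)/n.$$
Now (12) and the Cauchy–Schwarz inequality give (6).

For the limit, fix $B>0$. Distinguishing whether $|f|\le\max\{B,|g|\}$ gives
$$\|f\otimes f-g\otimes g\|_{\rm HS}^2\le|f-g|^2|f+g|^2\le4(B^2+|g|^2)|f-g|^2+16|f|^41_{|f|>B}.$$
Therefore
$$n\,\mathbb E\|\mathcal E\|_{\rm HS}^2\lesssim\mathbb E\big[(B^2+\|g\|_\nu^2)\|f-g\|_\nu^2\big]+\mathbb E\big[|f|^41_{|f|>B}\big].$$
For each fixed $T$, (12) gives $\limsup\mathbb E\|f-g\|_\nu^4\lesssim\delta^4$. Since $\delta$ can be made arbitrarily small and $\|g\|_\nu\le\|f\|_\nu+\|f-g\|_\nu$, the first term tends to zero. Letting $B\to\infty$ completes the proof. ∎

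### A.3 Three lemmas for Theorem 2

We keep the notation of A.2, assume the hypotheses of Theorem 2, and set $\Lambda=\log m_0$. Singular values are denoted by $s_j(\cdot)$. The first lemma locates nearly optimal spaces for one operator relative to the spectrum of another.

**Lemma 2.** *Let $F,G:\mathbb R^{m_1}\to H$ be linear, $\xi=\sum_{j\le r}s_j(F-G)^2$ and $\beta=s_{r+1}(G)$. Let $S_-$ and $S_+$ be the spectral projectors of $GG^*$ for $[0,\beta^2/4)$ and $(9\beta^2,\infty)$. For an orthogonal projector $P$ of rank $r$, let $x(P)=\sum_{j\le r}s_j(F)^2-\operatorname{tr}(PFF^*)$. Then*
$$\beta^2\|S_-P\|_{\rm HS}^2+\|(I-P)S_+G\|_{\rm HS}^2\lesssim x(P)+\xi.$$

*Proof.* Let $C=FF^*$ and $s_j=s_j(F)$, and let $P_*$ be a dominant rank-$r$ projector of $C$. Let $\|Y\|_{(r)}^2=\sum_{j\le r}s_j(Y)^2$. This is a unitarily invariant norm. We use three facts.

(a) By Mirsky's theorem [15], any $r$ of the numbers $(s_j(F)-s_j(G))^2$ have sum at most $\xi$.

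(b) If $t-\varphi(t)$ is nondecreasing, then $P_*$ maximizes $\operatorname{tr}P(C-\varphi(C))$. Hence $\operatorname{tr}(P_*-P)\varphi(C)\le x(P)$.

(c) For $h\in C_c^\infty(\mathbb R)$ and self-adjoint $A,B$, we have $\|h(A)-h(B)\|_{(r)}\le K_h\|A-B\|_{(r)}$. This follows from Fourier inversion and
$$e^{itA}-e^{itB}=it\int_0^1e^{istA}(A-B)e^{i(1-s)tB}\,ds.$$

Let $\beta>0$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-\frac34,\frac34]$. Define
$$F_-=\beta\chi(\sqrt C/\beta),\qquad F_+=F-\chi\big(\sqrt C/(4\beta)\big)F,$$
and define $G_\pm$ in the same way from $G$. Apply (c) with $h(t)=\chi(t)$ and $h(t)=t\chi(t/4)$ to the dilation $\beta^{-1}\begin{pmatrix}0&F\\F^*&0\end{pmatrix}$ and that of $G$. Reading off the upper blocks gives $\|F_\pm-G_\pm\|_{(r)}\lesssim\sqrt\xi$.

For the lower part, $\beta\|S_-P\|_{\rm HS}\le\|G_-P\|_{\rm HS}\le\|F_-P\|_{\rm HS}+K\sqrt\xi$ and $F_-^2\preceq\frac{16}3(\frac34\beta^2-C)_+$. By (b) with $\varphi(t)=-(\frac34\beta^2-t)_+$,
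$$\operatorname{tr}P(\tfrac34\beta^2-C)_+\le x(P)+\sum_{j\le r}(\tfrac34\beta^2-s_j^2)_+\le x(P)+3\sum_{j\le r}(\beta-s_j)_+^2.$$
The last sum is at most $\xi$ by (a), since $s_j(G)\ge\beta$ for $j\le r$.

For the upper part, $S_+G$ equals $G_+$ times an orthogonal projector of rank at most $r$. Hence
$$\|(I-P)S_+G\|_{\rm HS}\le\|(I-P)F_+\|_{(r)}+K\sqrt\xi.$$
Let $\varphi(t)=(t-2\beta^2)_+$, so that $F_+F_+^*\preceq2\varphi(C)$. There is a projector $P'\perp P$ of rank at most $r$ with $\|(I-P)F_+\|_{(r)}^2\le2\operatorname{tr}P'\varphi(C)$. Since $\operatorname{tr}(P+P')\varphi(C)\le\sum_{j\le2r}\varphi(s_j^2)$, fact (b) gives
$$\operatorname{tr}P'\varphi(C)\le x(P)+\sum_{j=r+1}^{2r}\varphi(s_j^2)\le x(P)+2\sum_{j=r+1}^{2r}(s_j-\beta)_+^2.$$
Again the last sum is at most $\xi$ by (a).

If $\beta=0$, only the upper part is needed, and the same argument applies with $F_+=F$ and $G_+=G$. ∎

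The second lemma is a standard consequence of Rudelson's symmetrization argument [20].

**Lemma 3.** *Fix $p$ and functions $h_1,h_2$ on the pool. Let $b=\max|h_1||h_2|/p$, and let $v$ be the larger of $\|\nu(|h_2|^2h_1\otimes h_1/p)\|$ and $\|\nu(|h_1|^2h_2\otimes h_2/p)\|$. Then, in expectation over the second round,*
$$\mathbb E\|\Delta(h_1\otimes h_2)\|^2\lesssim\Lambda v/n+\Lambda^2b^2/n^2.$$

*Proof.* For fixed $d_1\times d_2$ matrices $Y_t$ and independent signs $z_t$, the matrix Khintchine inequality [21, Section 4.1] states
$$\mathbb E\Big\|\sum z_tY_t\Big\|^2\lesssim\log(d_1+d_2)\max\Big\{\Big\|\sum Y_tY_t^*\Big\|,\Big\|\sum Y_t^*Y_t\Big\|\Big\}.$$
Any $n$ operators of rank at most one act between spaces of dimension at most $n$, so for them the logarithm is at most $\Lambda$.

Let $Y_t=(h_1\otimes h_2/p)(\theta''_t)$ and $U=\mathbb E\|\sum Y_tY_t^*\|$. Symmetrization and the inequality for the operators $Y_tY_t^*$ give $U\le nv+K\sqrt{\Lambda b^2U}$. So $U\lesssim nv+\Lambda b^2$, and likewise for $Y_t^*Y_t$. Symmetrizing $\sum(Y_t-\mathbb EY_t)$ and applying the inequality again proves the claim. ∎

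Put $\sigma^2=\|g^\perp\|_\nu^2+r\beta^2$. By the definition of $a$,
$$\nu(a\otimes a)\preceq9\beta^2I,\qquad|a|^2\le9\beta^2|\psi_g|^2+|g^\perp|^2\lesssim\sigma^2p_0.\tag{16}$$
The third lemma states what the pilot achieves.

**Lemma 4.** $\ \mathbb E'\|\nu(\zeta\,a\otimes a/p)\|\lesssim\Lambda\sigma^2\varepsilon+\beta^2\hat\delta^2$.

*Proof.* We may assume $\beta>0$ and $\Omega:=R^2\|w\|_\nu^2>0$, since otherwise the left side vanishes. Note that $\Omega\lesssim n\varepsilon$ and $c\lesssim\sigma^2$.

The function $a''=a-a'$ involves only modes of index above $2n\ge r+n$, so $\nu(a''\otimes a'')\preceq(\sigma^2/n)I$. By (13), $\zeta/p\lesssim n\varepsilon$. Thus $\|\nu(\zeta\,a''\otimes a''/p)\|\lesssim\sigma^2\varepsilon$. Since $a\otimes a\preceq2a'\otimes a'+2a''\otimes a''$, it remains to treat $a'\ne0$.

We have $0\preceq A_t\preceq I$, so $e^{A_t}\preceq I+2A_t$. The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}e^Ae^B$, applied at each step, gives
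$$\Big\|\sum_tA_t\Big\|\le\Lambda+2\sum_t\operatorname{tr}(W_tA_t).$$
The choice of $p_t$ and (16) give $\operatorname{tr}(W_tA_t)\le18\beta^2\vartheta(\theta'_t)/c$. Also $\mathbb E'\vartheta(\theta'_t)=\nu(\zeta)/\Omega$.

The mean of $A_t$ given the earlier pilot points is
$$\bar A_t=\nu(\zeta\,a'\otimes a'/p_t)/(c\,\Omega).$$
Since $e^{-A_t}\preceq I-A_t/2$, the logarithm of the conditional mean of $e^{-A_t}$ is at most $-\bar A_t/2$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{B+A}\le\operatorname{tr}\exp(B+\log\mathbb Ee^A)$ for self-adjoint matrices with $B$ fixed and $A$ random [21, Section 3.4]. Iterating this inequality yields $\mathbb E'\operatorname{tr}\exp\sum_t(\bar A_t/2-A_t)\le2n$. By Jensen's inequality,
$$\mathbb E'\Big\|\sum_t\bar A_t\Big\|\le2\Lambda+2\,\mathbb E'\Big\|\sum_tA_t\Big\|.$$
Since $1/p\le\frac1n\sum_t1/p_t$, we obtain
$$\mathbb E'\|\nu(\zeta\,a'\otimes a'/p)\|\le\frac{c\,\Omega}n\,\mathbb E'\Big\|\sum_t\bar A_t\Big\|\lesssim\Lambda\sigma^2\varepsilon+\beta^2\nu(\zeta).$$

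Finally, $f-g=y+e-\mathcal Qe$ and (13) give $\nu(\zeta)\le2\varepsilon\operatorname{rank}S+2\hat\delta^2$. The claim follows because $\beta^2\operatorname{rank}S\le r\beta^2+4\|g^\perp\|_\nu^2\le4\sigma^2$. ∎

### A.4 Proof of Theorem 2

Let $F$ and $G$ have columns $f(\theta_i)/\sqrt{m_1}$ and $g(\theta_i)/\sqrt{m_1}$. Then $\mathcal C_\nu:=\nu(X_0)=FF^*$ and $\widehat{\mathcal C}=\mathcal C_\nu+\mathcal E$. Let $P_\nu$ be a dominant rank-$r$ projector of $\mathcal C_\nu$. Put
$$\hat P=\Pi_{\widehat V},\qquad D=\hat P-P_\nu,\qquad x=x(\hat P),\qquad Z=\sqrt x+\hat M_r.$$
Optimality of $\hat P$ for $\widehat{\mathcal C}$ gives
$$0\le x\le\operatorname{tr}(D\mathcal E).\tag{17}$$

*Step 1: bounds on $D$.* The function $T(u-u^\perp)$ takes values in a space of dimension at most $r$. So $\|(I-P_\nu)f\|_\nu\le\hat M_r$, and hence $\|(I-\hat P)f\|_\nu\le Z$. Since $\hat t\le\hat M_r$, both $g$ and $Tu$ are within $K\hat M_r$ of $f$ in $L^2(\nu)$. Therefore, for $P\in\{\hat P,P_\nu\}$ and $q\in\{g,Tu\}$,
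$$\|(I-P)q\|_\nu\lesssim Z,\qquad\|Dq\|_\nu\lesssim Z,\qquad\|g^\perp\|_\nu\lesssim\hat M_r.\tag{18}$$

If $P_G$ is a dominant rank-$r$ projector of $GG^*$, then
$$\beta^2\|P-P_G\|_{\rm HS}^2=2\beta^2\|(I-P)P_G\|_{\rm HS}^2\le2\|(I-P)g\|_\nu^2.$$
So $\beta\|D\|_{\rm HS}\lesssim Z$. Since $\|D\|\le1$ and $\operatorname{rank}D\le2r$, it follows that
$$\beta\|D\|_1\lesssim\sqrt r\,Z,\qquad\sigma\|D\|_1\lesssim rZ.\tag{19}$$
Lemma 2, applied to $\hat P$ and $P_\nu$, and (13) give
$$\|DS_+g\|_\nu+\beta r^{-1/2}\|S_-D\|_1\lesssim\sqrt{x+\xi},\qquad\xi\lesssim r\varepsilon+\hat\delta^2.\tag{20}$$

*Step 2: decomposition.* Write $Sy=y'+y''$, where $y'$ is $Sy$ shortened pointwise, if necessary, to length $|S(f-g)|$. Then
$$|y'|^2\le\zeta,\qquad\nu(y'\otimes y')\preceq\varepsilon I,\qquad|y''|\le|e-\mathcal Qe|,\qquad|y-y''|\le|y|.$$
By (15) and $Tu=g+y-\mathcal Qe$, the operator $f\otimes f-g\otimes g$ is the symmetric part of
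$$\begin{aligned}&\big[e\otimes e-y\otimes\mathcal Qe+y\otimes y\big]+\big[Tu\otimes(2e-\mathcal Qe)+g\otimes(2y''-\mathcal Qe)\big]\\&\quad+2\big[S_+g\otimes(y-y'')+a\otimes S_-y+a\otimes y'\big].\end{aligned}$$
For each term $h$ we bound its contribution $|\operatorname{tr}(D\Delta(h))|$. The symbol $\Theta$ stands for nonnegative random variables with $\mathbb E'\Theta^2\lesssim1$, which may change from line to line.

*Step 3: first bracket.* For the first two terms, use $\|D\|_{\rm HS}\le\sqrt{2r}$, $p\ge1/16$ and (14). For the third, use $\|D\|_1\le2r$ and Lemma 3, which by (13) gives $\|\Delta(y\otimes y)\|\le\Lambda\varepsilon\Theta$. The total is at most
$$\big(\sqrt{r/n}\,\hat\delta(\hat\delta+\hat t)+r\Lambda\varepsilon\big)\Theta.$$

*Step 4: second bracket.* Both terms have the form $q\otimes h$ with $q\in\{Tu,g\}$ and $\|h\|_\nu\lesssim\hat\delta$. Write $q=B\psi+q'$, where $(\psi,q')$ is $(\psi_u,Tu^\perp)$ or $(\psi_g,g^\perp)$. Then $|\psi|^2\lesssim rp$ and $|q'|^2\lesssim\hat M_r^2p$. By (18), $\|DB\|_{\rm HS}=\|D(q-q')\|_\nu\lesssim Z$. So by (14) the contribution is at most
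$$\|DB\|_{\rm HS}\|\Delta(\psi\otimes h)\|_{\rm HS}+\sqrt{2r}\,\|\Delta(q'\otimes h)\|_{\rm HS}\le Z\sqrt{r/n}\,\hat\delta\,\Theta.$$

*Step 5: third bracket.* The function $S_+g$ is a linear image of $\psi_g$. By (14) and (20), the first term contributes at most
$$\|DS_+g\|_\nu\,\|\Delta(\psi_g\otimes(y-y''))\|_{\rm HS}\le\sqrt{x+\xi}\,\sqrt{r\varepsilon}\,\Theta.$$

Lemma 3 with (13) and (16) gives $\|\Delta(a\otimes y)\|\le(\beta\sqrt{\Lambda\varepsilon}+\Lambda\sigma\sqrt{\varepsilon/n})\Theta$. By (19) and (20), the second term contributes at most
$$\|S_-D\|_1\|\Delta(a\otimes y)\|\le\big(\sqrt{x+\xi}\,\sqrt{r\Lambda\varepsilon}+Zr\Lambda\sqrt{\varepsilon/n}\big)\Theta.$$

For the third term, apply Lemma 3 given the pilot. Here $b^2\lesssim n\sigma^2\varepsilon$ and $\|\nu(|a|^2y'\otimes y'/p)\|\lesssim\sigma^2\varepsilon$. Since $|y'|^2\le\zeta$, Lemma 4 bounds the mean of the other variance. Hence
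$$\mathbb E'\|\Delta(a\otimes y')\|^2\lesssim(\Lambda^2\sigma^2\varepsilon+\Lambda\beta^2\hat\delta^2)/n.$$
By (19), the contribution is at most $Z\big(r\Lambda\sqrt{\varepsilon/n}+\sqrt{r\Lambda/n}\,\hat\delta\big)\Theta$.

*Step 6: conclusion.* Put $\hat b=\sqrt\eta\,\hat\delta+\eta\hat t$. We have
$$r\Lambda\varepsilon\asymp\eta\hat t^2,\qquad r\Lambda\sqrt{\varepsilon/n}\asymp\eta\hat t,\qquad\sqrt{\xi\eta}\,\hat t\lesssim\hat t\,\hat b.$$
Summing Steps 3 to 5 therefore gives
$$\operatorname{tr}(D\mathcal E)\le\big(\hat M_r\hat b+\sqrt x\,(\hat b+\sqrt\eta\,\hat t)\big)\Theta.$$
Since $\eta\le1$, we have $(\hat b+\sqrt\eta\,\hat t)^2\lesssim\hat M_r\hat b$. Young's inequality and (17) then give $\operatorname{tr}(D\mathcal E)\lesssim(\Theta+\Theta^2)\hat M_r\hat b$. By (12) and the Cauchy–Schwarz inequality,
$$\mathbb Ex\le\mathbb E\operatorname{tr}(D\mathcal E)\lesssim\mathcal B.$$
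Now (7) follows from $\mathcal J(\widehat V)-\mathcal J_r^*\le x+\sqrt{2r}\,\|\mathcal C_\nu-\mathcal C\|_{\rm HS}$ and $\mathbb E\|\mathcal C_\nu-\mathcal C\|_{\rm HS}^2=v_0/m_1$.

For (8), the difference $\sum_{j\le r}\hat\lambda_j-\operatorname{tr}(P_\nu\mathcal C_\nu)$ lies between $\operatorname{tr}(P_\nu\mathcal E)$ and $\operatorname{tr}(P_\nu\mathcal E)+\operatorname{tr}(D\mathcal E)$. By (15), the scalar form of (14), and $\|P_\nu y\|_\nu^2\le r\varepsilon$,
$$\mathbb E'|\operatorname{tr}(P_\nu\mathcal E)|\lesssim\hat M(\hat\delta+\sqrt{r\varepsilon})/\sqrt n.$$
Finally, $|\operatorname{tr}(P_\nu\mathcal C_\nu)-\sum_{j\le r}\lambda_j^*|\le\sqrt r\,\|\mathcal C_\nu-\mathcal C\|_{\rm HS}$. Taking expectations gives (8). ∎

### A.5 Proof of Theorem 3

We use Bakhvalov's technique of averaging over random models (see [16]). In each construction, the models are constant on $N$ equal cells. All vectors $e_\bullet,e'_\bullet$ are orthonormal, and the $z_\bullet$ are independent uniform signs. Given everything a method has observed, the unrevealed signs remain independent and uniform. It suffices to prove each term of a lower bound separately.

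*Proof of (9).* Suppose $X_0=Y_i+z_iY_i'$ on cell $i$, where $Y_i,Y_i'$ are fixed and $\|Y_i'\|_{\rm HS}=b$. If at most $N/2$ signs are revealed, the conditional variance of $\mathcal C$ is at least $b^2/(2N)$, and so is the average MSE. The three terms follow from these choices:

- $N=4m_1$ and $u_0=u_1=\frac12(1+z_i)e_0$, with $b=\frac12$.
- $N=2m_0$, $u_1=e_0$ and $u_0=(1+\bar\delta z_i)e_0$, with $b=2\bar\delta$.
- $N=2m_0$, $u_1=(e_0+\bar te_i)/\sqrt2$ and $u_0=(e_0+\bar tz_ie_i)/\sqrt2$, with $b=\bar t/\sqrt2$.

*First term of (10).* Let $N=8m_1$, and place the labels $1,\dots,r$ in distinct uniformly random cells. On the cell with label $j$, let $u_0=u_1=(N/r)^{1/4}v_j$, where the $v_j$ are independent and uniform on $\{e_{j,1},\dots,e_{j,4}\}$. Both models vanish elsewhere, so $\tau_r=\mathcal J_r^*=0$.

The method inspects at most $N/4$ cells, so by exchangeability it finds each label with probability at most $1/4$. If it misses label $j$, then $v_j$ remains uniform. Hence $\mathbb E\sum_j|\Pi_{\widetilde V}v_j|^2\le r/4+r/4$. The mean excess is thus at least $\frac12\sqrt{r/N}$.

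*Remaining terms of (10).* Let $q=\lceil48m_0/r\rceil$, and index $N=2rq$ cells by $(j,i)$ with $j\le2r$ and $i\le q$. Suppose $u_0=(b_1+b_2z_{j,i})e_j$ with $b_1,b_2\ge0$, and that $u_1$ does not depend on the signs. Then $\mathcal C$ is diagonal, with entries
$$\frac{b_1^2+b_2^2}{2r}+\frac{2b_1b_2}NY_j,\qquad Y_j=\sum_iz_{j,i}.$$

Pair the indices $j$, and choose from each pair the one with the larger $Y_j$. A sum of $2q$ signs has mean absolute value at least $\sqrt{2q/3}$, by Hölder's inequality. So the chosen $Y_j$ have expected sum at least $r\sqrt{q/6}$.

Let $Y_j^\circ$ be the sum of the signs revealed in group $j$. Each new sign is centered given the past, so $\mathbb E\sum_j(Y_j^\circ)^2\le m_0$. Thus
$$\mathbb E\sum_j|\Pi_{\widetilde V}e_j|^2Y_j\le\mathbb E\sum_j|Y_j^\circ|\le\sqrt{2rm_0}\le\tfrac12r\sqrt{q/6}.$$
The mean excess is therefore at least $b_1b_2/\sqrt{24q}$. We apply this twice.

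- Take $u_1=\bar se_j$, $T=I$, $b_1=\bar s+\bar\delta/2$ and $b_2=\bar\delta/2$. This gives the term $(\bar\delta+\bar s)\bar\delta\sqrt{r/m_0}$.
- Take $u_1=\frac12(\bar se_j+\bar te'_{j,i})$, with $Te_j=e_j/\sqrt2$ and $Te'_{j,i}=z_{j,i}e_j/\sqrt{2q}$, and let $u_0=Tu_1$. Then $\|T\|=1$ and $b_1b_2=\bar s\bar t/(8\sqrt q)$. This gives the term $\bar s\bar t\,r/m_0$.

Both families lie in $\mathcal M$ because $2r\le k$. The last product $\bar\delta\bar t\,r/m_0$ is dominated by the first of these two terms.

*Proof of (11).* We hide the relevant signs in one of many groups. Heinrich [12] uses this device to separate adaptive from nonadaptive methods for mean computation.

Let $q=\lceil2\sqrt{m_0/r}\rceil$. If $rq>k$, then $m_0/r$ is bounded by a universal constant and (10) implies (11). So assume $rq\le k$. Index $N=rq^2$ cells by $(l,j,i)$ with $l\le r$ and $j,i\le q$. Draw independent uniform indices $j_l\le q$, and set
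$$u_1=\tfrac12(\bar se_{l,j}+\bar te'_{l,j,i}),\qquad Te_{l,j}=\frac{e_{l,j}}{\sqrt2},\qquad Te'_{l,j,i}=1_{j=j_l}\frac{z_{l,i}e_{l,i}}{\sqrt2},\qquad u_0=Tu_1.$$
Then $\|T\|=1$ and the pair lies in $\mathcal M$. Let $\Pi$ project onto the span of the $e_{l,j}$, and let $\mathbf z_l=\sum_iz_{l,i}e_{l,i}$. We have
$$\mathcal C=\frac{q\bar s^2+\bar t^2}{8N}\Pi+\frac{\bar s\bar t}{8N}\sum_lU_l,\qquad U_l=e_{l,j_l}\otimes\mathbf z_l+\mathbf z_l\otimes e_{l,j_l}.$$
The $U_l$ act on orthogonal subspaces. The largest eigenvalue of $U_l$ is $\sqrt q+z_{l,j_l}$, so these eigenvalues have expected sum $r\sqrt q$.

The sign $z_{l,i}$ is revealed only by evaluating $u_0$ in cell $(l,j_l,i)$. Let $\mathbf z_l^\circ$ be the revealed part of $\mathbf z_l$. The high-fidelity points of a one-round method are independent of the $j_l$ and of the signs. Hence $\mathbb E\sum_l|\mathbf z_l^\circ|^2\le m_0/q$ and $\mathbb E(e_{l,j_l},\mathbf z_l^\circ)=0$.

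Given the observations and all $j_l$, the mean of $U_l$ is obtained by replacing $\mathbf z_l$ with $\mathbf z_l^\circ$. Its positive part has trace $|\mathbf z_l^\circ|+(e_{l,j_l},\mathbf z_l^\circ)$. Therefore
$$\mathbb E\operatorname{tr}\Big(\Pi_{\widetilde V}\sum_lU_l\Big)\le\mathbb E\sum_l|\mathbf z_l^\circ|\le\sqrt{rm_0/q}\le\tfrac12r\sqrt q.$$
The mean excess is at least $\bar s\bar t/(16q^{3/2})\gtrsim\bar s\bar t\,(r/m_0)^{3/4}$. ∎
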